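\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,parskip}
\usepackage[paper=letterpaper,margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Sg}{\mathbf S}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Sign Patterns and the Hidden Dimension of Orthogonal Tensor Trains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An orthogonal tensor train of length two is governed by an $m\times n$ matrix, which has to be written as a diagonally scaled corner of a $d\times d$ orthogonal matrix. The least possible $d$ is its hidden dimension, and it is at most $m+n-1$. In this paper we ask how far below $m+n$ the hidden dimension is forced by the signs of the entries alone, whatever their magnitudes. We show that a family of sign patterns forces an unbounded saving if and only if it has unbounded VC dimension. The main step is that if the columns of a matrix meet all orthants of $\R^v$, then $\Omega((v/\log v)^{1/3})$ of its rows become mutually orthogonal after a positive scaling of the columns. We then show that no $n\times n$ sign pattern forces a saving of more than $O(\log^2n)$. Finally, we prove that almost all of them force a saving of order exactly $\log n$.
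\end{abstract}

{\small Keywords: Tensor trains, Orthogonally decomposable tensors, Matrix scaling, Sign patterns, VC dimension, Perron--Frobenius theorem. MSC2020 Subject Classification: 15A69, 15B10, 15B35.}

\section{Introduction}

Tensor trains build large tensors by contracting small ones \cite{Ose}. Halaseh, Muller, and Robeva \cite{HMR} introduced trains whose carriages are orthogonally decomposable, and equations for such trains were studied in \cite{SR}. For trains of length two, \cite{HMR} reduces the decomposition to a matrix problem. Given $\X\in\R^{m\times n}$, one seeks a \textbf{diagonal-orthogonal-diagonal decomposition (DODD)}
\begin{equation}\label{eq:dodd}
\X=\boldsymbol\Lambda\overline{\mb Q}\mb M,
\end{equation}
where $\boldsymbol\Lambda,\mb M$ are diagonal and $\overline{\mb Q}$ is the top-left $m\times n$ block of a $d\times d$ orthogonal matrix. Here $d$ is the dimension of the contracted edge. We call its least value the \textbf{hidden dimension} $d(\X)$.

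It was conjectured in \cite{HMR} that $d(\X)$ is always finite. A classical dilation argument gives $d(\X)\le m+n-1$, so we measure the hidden dimension by the \textbf{saving}
$$s(\X)=m+n-d(\X).$$
For matrices without zero entries, the worst case $s(\X)=1$ can be recognized from the signs: it occurs exactly when $\sign(\X)$ has rank one (Proposition~\ref{prop:one}). Thus the signs, which the Sinkhorn-based algorithm of \cite{HMR} sets aside until its last step, carry information about $d$. We ask how much. For $\Sg\in\{\pm1\}^{m\times n}$, define the \textbf{forced saving}
$$f(\Sg)=\min\{s(\X):\sign(\X)=\Sg\}.$$
Then $m+n-f(\Sg)$ is the least edge dimension that accommodates every matrix with sign pattern $\Sg$. The magnitudes are unrestricted and may depend on the signs, so it is not evident that $f$ ever exceeds $2$. We prove the following.
\begin{enumerate}
\item If $\Sg$ has VC dimension $v\ge2$, then $\Omega((v/\log v)^{1/3})\le f(\Sg)\le 2^{O(v)}$ (Theorem~\ref{thm:vc}). Both polynomial and exponential growth occur.
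\item Every $\Sg$ satisfies $f(\Sg)=O(\log^2(2mn))$ (Theorem~\ref{thm:all}).
\item For a random $n\times n$ pattern, $f(\Sg)$ lies between $(1-o(1))\log_2n$ and $4\log_2n+1$ with high probability (Theorem~\ref{thm:random}).
\end{enumerate}
The saving equals the largest multiplicity of the top singular value among the diagonal scalings of $\X$. The first result therefore identifies the sign patterns for which some choice of magnitudes retains the Perron--Frobenius property, with ``simple'' relaxed to ``of bounded multiplicity''.

We are not aware of earlier work on $f$. The closest results come from three directions. In factor analysis one chooses the diagonal of a symmetric matrix to make it positive semidefinite with large nullity. There, theorems of Reiers\o l and Shapiro characterize by signs the case in which the nullity cannot exceed one (see \cite{NGTB}), and Proposition~\ref{prop:one} is an analogue of them. Larger nullities have been studied for signed graphs \cite{AHLH}, but with the magnitudes chosen to help rather than to hinder.

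Second, scaling columns so that the rows become orthogonal is the subject of scalable frames. Our starting point is a variant of the description of scalability by quadrics in \cite{KOPT}.

Third, $f(\Sg)$ is at most the sign rank of $\Sg$, the least rank of a matrix with these signs. Alon, Moran, and Yehudayoff \cite{AMY} showed that the VC dimension determines, up to a factor of about two, the largest set of rows that the signs force to be linearly independent. We pass from linear independence to orthogonality. Unlike $f$, the sign rank is not bounded in terms of the VC dimension \cite{AMY}, and it is of order $n$ for random patterns \cite{AFR}. See \cite{FHV} for recent topological lower bounds on it.

Section~\ref{sec:background} contains background. Sections~\ref{sec:vc}, \ref{sec:all}, and \ref{sec:random} prove the three results in turn, and Section~\ref{sec:conclusion} lists open problems.

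\section{Background}\label{sec:background}

In this section we relate the hidden dimension to singular values and collect the published results that we use. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $\X$ has no zero entries.

\subsection{Tensor Trains and the Hidden Dimension}

Contracting two orthogonally decomposable $3$-tensors along one edge gives
$$\mathcal T=\sum_{i=1}^m\sum_{j=1}^n\lambda_i\mu_j\langle\mb c_i,\mb f_j\rangle\;\mb a_i\otimes\mb b_i\otimes\mb d_j\otimes\mb e_j,$$
where each of the six families of vectors is orthonormal and $\mb c_i,\mb f_j\in\R^d$. Once the outer vectors are fixed, $\mathcal T$ is described by the matrix $\X_{ij}=\lambda_i\mu_j\langle\mb c_i,\mb f_j\rangle$. Completing $\{\mb c_i\}$ and $\{\mb f_j\}$ to orthonormal bases shows that the matrices $(\langle\mb c_i,\mb f_j\rangle)$ are exactly the blocks $\overline{\mb Q}$ in \eqref{eq:dodd}.

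A \textbf{scaling} of $\X$ is a matrix $\mb D_1\X\mb D_2$ with $\mb D_1,\mb D_2$ positive diagonal. The next lemma is the standard dilation of a contraction (cf.\ \cite{Hal}), with the dimension counted.

\begin{lemma}\label{lem:mult}
The saving $s(\X)$ is the maximum, over all scalings $\Y$ of $\X$, of the multiplicity of the largest singular value of $\Y$. In particular, $s(\X)\le\sup_\Y\|\Y\|_F^2/\|\Y\|^2$.
\end{lemma}
\begin{proof}
A matrix $\overline{\mb Q}$ has the form $(\langle\mb c_i,\mb f_j\rangle)$ for orthonormal families in $\R^d$ if and only if
$$\begin{pmatrix}\mb I&\overline{\mb Q}\\ \overline{\mb Q}^\top&\mb I\end{pmatrix}$$
is positive semidefinite of rank at most $d$. The eigenvalues of this matrix other than $1$ are $1\pm\sigma_i(\overline{\mb Q})$. So the condition is that $\|\overline{\mb Q}\|\le1$ and that at least $m+n-d$ singular values equal $1$. In \eqref{eq:dodd} the diagonal factors are invertible, and their signs can be absorbed into $\overline{\mb Q}$. Thus $\overline{\mb Q}$ ranges over the scalings of $\X$.
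\end{proof}

Taking $\overline{\mb Q}=\X/\|\X\|$ shows that $d=m+n-1$ suffices for every nonzero $\X$, with or without zero entries. This confirms \cite[Conjecture 1]{HMR}.

\subsection{Sign Patterns and VC Dimension}

A set $J$ of rows of $\Sg$ is \textbf{shattered} if every vector in $\{\pm1\}^J$ is the restriction of a column. The \textbf{VC dimension} of $\Sg$ is the largest size of a shattered set. We use five known facts.
\begin{enumerate}
\item[(F1)] (Steinitz; see \cite{Dav}.) A set that positively spans $\R^p$ has a subset of size at most $2p$ that does so.
\item[(F2)] (Warren \cite{War}, in the form of \cite{GJ}.) For $M\ge p$, the signs of $M$ real polynomials of degree at most $D$ in $p$ variables take at most $(8eDM/p)^p$ values in $\{-,0,+\}^M$.
\item[(F3)] (Haussler \cite{Hau}.) Let $\Sg$ have VC dimension $v$, and fix a probability distribution on its rows. A set of columns, any two of which disagree with probability at least $\epsilon\in(0,1]$, has size at most $e(v+1)(2e/\epsilon)^v$.
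\item[(F4)] (Symmetrization and contraction \cite[Chapter 11]{BLM}.) Let $z_1,\dots,z_T$ be i.i.d.\ in a finite set, and let $\xi_1,\dots,\xi_T$ be independent uniform signs. For a bounded class of functions $\phi$,
$$\E\sup_\phi\sum_\alpha|\phi(z_\alpha)|\le T\sup_\phi\E|\phi(z_1)|+2\,\E\sup_\phi\sum_\alpha\xi_\alpha\phi(z_\alpha).$$
\item[(F5)] (A case of the Hanson--Wright inequality \cite{RV13}.) Let $\mb W\in\R^{t\times r}$ have independent centered entries in $[-2,2]$ of variance at least $1$. Let $\mb P$ be a fixed orthogonal projection of rank $\rho\ge r/2$. Then $\|\mb W\mb P\|_F^2\le t\rho/2$ has probability at most $2e^{-c_0tr}$, where $c_0>0$ is absolute.
\end{enumerate}

\section{Sign Patterns That Force a Saving}\label{sec:vc}

In this section we solve the following problem.

\begin{problem}\label{prob:vc}
Determine the families of sign patterns on which $f$ is unbounded.
\end{problem}

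We first give a sufficient condition for $s(\X)\ge k$. We then show that when the condition fails, a few entries of each column predict many of its other signs, so that not all sign vectors can occur.

\subsection{Flexible Sets of Rows}

For a set $J$ of rows, let $\mb x_{J,c}\in\R^J$ be the restriction of column $c$ of $\X$. A quadratic form is \textbf{hollow} if it has no square terms.

\begin{definition}
A nonempty set $J$ of rows is \textbf{flexible over} a set $C$ of columns if $C\neq\emptyset$ and every nonzero hollow form on $\R^J$ is negative at $\mb x_{J,c}$ for some $c\in C$. It is \textbf{flexible} if it is flexible over the set of all columns.
\end{definition}

By Farkas' lemma, the condition says that the off-diagonal parts of the matrices $\mb x_{J,c}\mb x_{J,c}^\top$, $c\in C$, positively span $\R^{\binom{|J|}2}$. A single row is flexible over every nonempty $C$.

\begin{lemma}\label{lem:flex}
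Let $J$ be flexible over $C$, with $|J|=k$. Then:
\begin{enumerate}
\item[(a)] There are weights $w_c>0$ for which $\sum_{c\in C}w_c\mb x_{J,c}\mb x_{J,c}^\top$ is diagonal. The vectors $\mb x_{J,c}$, $c\in C$, span $\R^J$.
\item[(b)] $J$ is flexible over a subset of $C$ of size at most $k^2$.
\item[(c)] $s(\X)\ge k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The negative of the sum of a positively spanning set is a nonnegative combination of that set. This gives the weights in (a). The resulting diagonal matrix is invertible because $\X$ has no zero entries, so the vectors span. Part (b) is (F1).

For (c) we use transversality, in the manner of Colin de Verdi\`ere \cite{CdV}. We may take $C$ to be all columns. Let $\mb w_0$ be the weights from (a), let $K$ be the set of rows outside $J$, and put $\mb G=\X\diag(\mb w)\X^\top$. The matrix
$$\mb H(\mb w,\epsilon)=\mb G_{JJ}+\epsilon\,\mb G_{JK}(\mb I-\epsilon\mb G_{KK})^{-1}\mb G_{KJ}$$
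is smooth near $(\mb w_0,0)$. Its off-diagonal part vanishes there, and by flexibility the derivative of that part with respect to $\mb w$ is surjective. By the implicit function theorem, for small $\epsilon>0$ there is a positive $\mb w$ near $\mb w_0$ for which $\mb H$ is positive diagonal.

Let $\mb D$ be diagonal with $\mb D_{JJ}=\mb H$ and $\mb D_{KK}=\epsilon^{-1}\mb I$. The $K\times K$ block of $\mb D-\mb G$ is positive definite, and its Schur complement is zero. Hence $\mb D-\mb G$ is positive semidefinite with nullity $k$. The scaling $\mb D^{-1/2}\X\diag(\mb w)^{1/2}$ then has largest singular value $1$ with multiplicity $k$.
\end{proof}

\begin{proposition}\label{prop:one}
We have $s(\X)=1$ if and only if $\sign(\X)$ has rank one.
\end{proposition}
\begin{proof}
If the rank is one, every scaling becomes positive after negating some rows and columns. Its largest singular value is then simple by the Perron--Frobenius theorem. Otherwise the entrywise product of some two rows takes both signs, so these two rows form a flexible set.
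\end{proof}

\begin{example}
A shattered set need not be flexible. Let $N\ge3$ be odd. For each sign vector of length $N$, form a column whose entries of the majority sign have magnitude $1$ and whose other entries have a small magnitude $\epsilon$. A set $J$ of at least $(N+3)/2$ rows contains two majority entries of every column. Hence $\sum_{a<b}x_ax_b$ is positive at every $\mb x_{J,c}$, and $J$ is not flexible.
\end{example}

\subsection{Large VC Dimension: Predicting Signs}

\begin{proposition}\label{prop:count}
Let $k\ge2$ and $N\ge2k$. If $\X$ has $N$ rows and no flexible set of $k$ rows, then $\sign(\X)$ has at most
$$(10N)^{2k}\,2^{N-N/(2k^2)}$$
distinct columns.
\end{proposition}
\begin{proof}
Let $C_k$ contain one column for each sign vector that occurs. We construct $C_k\supseteq C_{k-1}\supseteq\dots\supseteq C_1$ so that no set of $j$ rows is flexible over $C_j$. Then $C_1$ is empty, and it is enough to count the discarded columns. Suppose that $C_{j+1}$ has been constructed. We may assume that it is nonempty.

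\textbf{Step 1: Predictions.} Fix a set $J$ of $j$ rows. For each row $b\notin J$, the set $J\cup\{b\}$ is not flexible over $C_{j+1}$. So we can choose a nonzero hollow form on $\R^{J\cup\{b\}}$ that is nonnegative on all columns in $C_{j+1}$. Having no square terms, it can be written as
\begin{equation}\label{eq:split}
g_b(\mb x_J)+x_b\,\ell_b(\mb x_J),
\end{equation}
with $g_b$ hollow and $\ell_b$ linear. Say that $c\in C_{j+1}$ \emph{predicts $b$ from $J$} if $g_b(\mb x_{J,c})\le0$ and $\ell_b(\mb x_{J,c})\ne0$. In that case the nonnegativity of \eqref{eq:split} gives
\begin{equation}\label{eq:predict}
\sign\X_{bc}=\sign\ell_b(\mb x_{J,c}).
\end{equation}
Form $C_j$ by discarding every column that predicts at least $N/(2k^2)$ rows from some set $J$ of $j$ rows.

\textbf{Step 2: No set of $j$ rows is flexible over $C_j$.} Suppose that $J$ is. By Lemma~\ref{lem:flex}(b), it is flexible over some $F\subseteq C_j$ with $|F|\le k^2$. We claim that every $b\notin J$ is predicted by a column of $F$. If $g_b\ne0$, then $g_b(\mb x_{J,c})<0$ for some $c\in F$, and $\ell_b(\mb x_{J,c})\neq0$ because \eqref{eq:split} is nonnegative. If $g_b=0$, then $\ell_b\ne0$, and by Lemma~\ref{lem:flex}(a) it is nonzero on some column of $F$. This proves the claim. Some column of $F$ therefore predicts at least $(N-j)/k^2\ge N/(2k^2)$ rows. But such columns were discarded.

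\textbf{Step 3: Counting.} Fix $J$. The signs of the $2(N-j)$ polynomials $g_b,\ell_b$ at $\mb x_{J,c}$ determine which rows $c$ predicts. By \eqref{eq:predict}, they also determine the signs of column $c$ in those rows. These polynomials have degree at most $2$ and only $j$ variables, so by (F2) they have at most $(32eN)^j\le(87N)^j$ sign vectors. Since distinct columns in $C_k$ have distinct signs, at most $(87N)^j2^{N-N/(2k^2)}$ of them are discarded on account of $J$. There are at most $N^j$ sets $J$, and $\sum_{j<k}(87N^2)^j\le(10N)^{2k}$.
\end{proof}

\subsection{Small VC Dimension}

In the other direction it is enough to take all magnitudes equal. The argument is the packing argument that bounds the statistical query dimension in terms of the VC dimension (cf.\ \cite{She}).

\begin{proposition}\label{prop:pack}
If $\Sg$ has VC dimension $v$, then $s(\Sg)\le4e(v+1)(8e)^v$.
\end{proposition}
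\begin{proof}
Up to a scalar, a scaling of $\Sg$ has entries $\Y_{ij}=\sqrt{p_iq_j}\,\Sg_{ij}$ for probability vectors $p,q$. Then $\|\Y\|_F=1$. Choose a maximal set of columns that pairwise disagree with $p$-probability at least $1/4$. By (F3) it has at most $M=e(v+1)(8e)^v$ members. By maximality, it has a member $c$ such that the columns disagreeing with $c$ with probability less than $1/4$ have total $q$-mass at least $1/M$. For each such column $j$, the unit vector $\mb u=(\sqrt{p_i}\,\Sg_{ic})_i$ satisfies $(\Y^\top\mb u)_j\ge\sqrt{q_j}/2$. Thus $\|\Y\|^2\ge1/(4M)$, and Lemma~\ref{lem:mult} applies.
\end{proof}

Together, the two propositions solve Problem~\ref{prob:vc}.

\begin{theorem}\label{thm:vc}
If $\Sg$ has VC dimension $v\ge1$, then
$$\left(\frac{v}{4\log_2(10v)}\right)^{1/3}-1\;\le\;f(\Sg)\;\le\;4e(v+1)(8e)^v.$$
Moreover, every $\X$ with sign pattern $\Sg$ has a set of rows, of size at least the left-hand side, that become mutually orthogonal after a positive scaling of the columns. In particular, $f$ is unbounded on a family of sign patterns if and only if the VC dimension is.
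\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:pack}. Given $\X$, let $k-1\geq 1$ be the largest size of a flexible set. If $v\ge2k$, then Proposition~\ref{prop:count}, applied to $v$ shattered rows, gives $2^v\le(10v)^{2k}2^{v-v/(2k^2)}$. That is,
$$v\le4k^3\log_2(10v).$$
This inequality also holds when $v<2k$. Now apply Lemma~\ref{lem:flex}(a) and (c).
\end{proof}

\subsection{Remarks}

A gap between the two bounds is unavoidable. The $N\times2^N$ matrix of all sign vectors has VC dimension $N$ and forced saving between $N^{1/3-o(1)}$ and $N$. Its transpose has the same forced saving, but VC dimension at most $\log_2N$. So the lower bound cannot be made superlinear, and the upper bound cannot be made subexponential.

\section{Arbitrary Sign Patterns}\label{sec:all}

The saving of an $n\times n$ matrix can be as large as $n$, and the upper bound of Theorem~\ref{thm:vc} can exceed $n$. This leaves the following problem.

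\begin{problem}
Bound $f(\Sg)$ in terms of the size of $\Sg$ alone.
\end{problem}

We add to $2\Sg$ a random matrix of logarithmic rank that is too small to change any sign. We show that this creates a large singular value in all scalings at once.

\subsection{From Scalings to Submatrices}

Let $\|\Y\|_{\infty\to1}$ be the maximum of $\mb u^\top\Y\mb v$ over sign vectors $\mb u,\mb v$. This norm does not increase on passing to a submatrix. The next lemma replaces the continuum of scalings by finitely many submatrices, using the sampling method of \cite{RV07}.

\begin{lemma}\label{lem:sample}
Let $1\le|\X_{ij}|\le3$ for all $i,j$, and let $t$ be a positive integer. If some scaling $\Y$ of $\X$ has $\|\Y\|_F^2\ge200t\|\Y\|^2$, then $\X$ has a $t\times t$ submatrix of $\infty\to1$ norm at most $70t^{3/2}$.
\end{lemma}
\begin{proof}
Normalize so that $\Y_{ij}=\sqrt{p_iq_j}\,\X_{ij}$ with probability vectors $p,q$. Put $T=2t$ and $\sigma=\|\Y\|$. Since $\|\Y\|_F^2\le9$, we have $\sigma\le0.3/\sqrt T$. Draw rows $i_1,\dots,i_T$ from $p$ and columns $j_1,\dots,j_T$ from $q$, all independently, and let $\widehat\X=(\X_{i_\alpha j_\beta})$.

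Regard the rows $\mb r_i$ of $\X$ as elements of $L^2(q)$, and put
$$Z=\max_{\mb u\in\{\pm1\}^T}\Big\|\sum_\alpha u_\alpha\mb r_{i_\alpha}\Big\|_{L^2(q)}=\sup_{\|\mb v\|_{L^2(q)}\le1}\sum_\alpha|\langle\mb r_{i_\alpha},\mb v\rangle_{L^2(q)}|.$$
For fixed $\mb v$, each summand on the right has mean at most $\sigma$. Also $\|\mb r_i\|_{L^2(q)}\le3$. Hence (F4) gives $\E Z\le T\sigma+6\sqrt T$.

Next condition on the rows, and apply (F4) to the functions $j\mapsto\sum_\alpha u_\alpha\X_{i_\alpha j}$ indexed by $\mb u\in\{\pm1\}^T$. Averaging over the rows, we get
$$\E\|\widehat\X\|_{\infty\to1}\le T\,\E Z+2\,\E\sum_\alpha\Big|\sum_\beta\xi_\beta\X_{i_\alpha j_\beta}\Big|\le T^2\sigma+12T^{3/2}\le12.3\,T^{3/2}.$$
So $\|\widehat\X\|_{\infty\to1}\le24.6\,T^{3/2}\le70t^{3/2}$ with probability at least $1/2$.

It remains to remove repetitions. Row $i$ of $\Y$ has squared norm at least $p_i$, so $p_i\le\sigma^2$. The expected number of row draws that repeat an earlier one is thus at most $\binom T2\sigma^2\le0.045T$. By Markov's inequality, fewer than $t$ distinct rows are drawn with probability at most $0.09$. The same holds for columns. With positive probability, $\widehat\X$ contains the required submatrix.
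\end{proof}

\subsection{A Random Perturbation of Low Rank}

\begin{lemma}\label{lem:ball}
Let $r$ exceed a suitable absolute constant, and put $t=(2240r)^2$. Fix $\mb W\in\R^{t\times t}$, and let $\mb A,\mb B\in\{\pm1\}^{t\times r}$ be independent and uniform. Then
$$\Pr\big(\|\mb W+\mb A\mb B^\top/r\|_{\infty\to1}\le70t^{3/2}\big)\le e^{-c_0tr/4}.$$
\end{lemma}
\begin{proof}
Call this probability $\pi$. Let $\mb B'$ be an independent copy of $\mb B$, and put $\mb D=\mb B-\mb B'$. By conditioning on $\mb A$ and using Jensen's inequality, the event holds for both $(\mb A,\mb B)$ and $(\mb A,\mb B')$ with probability at least $\pi^2$. In that case $\|\mb A\mb D^\top\|_{\infty\to1}\le140rt^{3/2}$. The matrix $\mb A\mb D^\top$ is a sum of $2r$ sign matrices of rank one. Taking its inner product with each of them gives
\begin{equation}\label{eq:small}
\|\mb A\mb D^\top\|_F^2\le280r^2t^{3/2}=t^2r/8.
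\end{equation}

We bound the probability of \eqref{eq:small}. The Gram matrix $\mb G=\mb A^\top\mb A$ takes at most $(2t+1)^{r^2}$ values. Fix a value having $\rho\ge r/2$ eigenvalues below $t/2$, and let $\mb P$ project onto the corresponding eigenvectors. If $\mb A^\top\mb A$ takes this value, then $\|\mb A\mb P\|_F^2<t\rho/2$. By (F5) this has probability at most $2e^{-c_0tr}$.

For every other value of $\mb G$, we have $\mb G\succeq(t/2)\mb P$ for a projection $\mb P$ of rank at least $r/2$. Given $\mb A$, (F5) shows that
$$\|\mb A\mb D^\top\|_F^2\ge(t/2)\|\mb D\mb P\|_F^2>t^2r/8$$
except with probability $2e^{-c_0tr}$. Hence $\pi^2\le2\big((2t+1)^{r^2}+1\big)e^{-c_0tr}$. This is at most $e^{-c_0tr/2}$ for large $r$, because $tr$ is of order $r^3$.
\end{proof}

A union bound now gives the result of this section.

\begin{theorem}\label{thm:all}
There is an absolute constant $C_0$ with the following property. For every $\Sg\in\{\pm1\}^{m\times n}$ there is a matrix $\X$ with sign pattern $\Sg$ and $1\le|\X_{ij}|\le3$, all of whose scalings $\Y$ satisfy
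$$\|\Y\|_F^2\le C_0\log^2(2mn)\,\|\Y\|^2.$$
In particular, $f(\Sg)\le C_0\log^2(2mn)$.
\end{theorem}
\begin{proof}
Choose $r=O(\log(2mn))$ large enough for Lemma~\ref{lem:ball} and with $c_0r/4>\ln(mn)$. Put $t=(2240r)^2$. Let $\mb A\in\{\pm1\}^{m\times r}$ and $\mb B\in\{\pm1\}^{n\times r}$ be independent and uniform, and set
$$\X=2\Sg+\mb A\mb B^\top/r.$$
This matrix has the required signs and magnitudes. It has at most $(mn)^t$ submatrices of size $t\times t$, and $(mn)^te^{-c_0tr/4}<1$. By Lemma~\ref{lem:ball}, for some outcome all of them have $\infty\to1$ norm greater than $70t^{3/2}$. Lemma~\ref{lem:sample} then gives $\|\Y\|_F^2<200t\|\Y\|^2$ for every scaling $\Y$. The last assertion follows from Lemma~\ref{lem:mult}.
\end{proof}

\section{Random Sign Patterns}\label{sec:random}

We now turn to typical patterns. The magnitudes are still chosen after the signs have been seen.

\begin{problem}\label{prob:random}
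Find the order of $f(\Sg)$ for a uniformly random $\Sg\in\{\pm1\}^{n\times n}$.
\end{problem}

Throughout this section $L=\log_2n$. The VC dimension is at most $L$, so Theorems~\ref{thm:vc} and \ref{thm:all} leave at least the range from $L^{1/3}$ to $L^2$. We improve both ends.

\subsection{The Lower Bound}

\begin{proposition}\label{prop:lower}
With probability tending to $1$, every $\X$ with sign pattern $\Sg$ has a flexible set of at least $L-6\log_2L-2$ rows.
\end{proposition}
\begin{proof}
For $1\le h\le n$, call $J$ \emph{$h$-flexible} if every nonzero hollow form on $\R^J$ is negative on at least $h$ columns. Such a set stays flexible when fewer than $h$ columns are deleted. By Lemma~\ref{lem:flex}(a), every nonzero linear form on $\R^J$ is then nonzero on at least $h$ columns.

Put $h_1=n$ and $h_{j+1}=(1-1/L)h_j/2$. Let $k$ be the largest index with $h_k\ge L^6$. For large $n$ we have $k\le L$, and so $L^6>h_{k+1}\ge n2^{-k-2}$. Thus $k>L-6\log_2L-2$. A single row is $h_1$-flexible. It suffices to show that, with high probability, for all $\X$ with sign pattern $\Sg$ and all $j<k$, every $h_j$-flexible set of $j$ rows extends to an $h_{j+1}$-flexible set of $j+1$ rows.

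Fix a set $J$ of size $j<k$, and suppose that this fails for $J$ and some $\X$. For each $b\notin J$ there is then a nonzero form \eqref{eq:split} that is negative on fewer than $h_{j+1}$ columns. Let $A_b$ be the set of columns at which either $g_b<0$, or $g_b=0$ and $\ell_b\ne0$. Since $J$ is $h_j$-flexible and $g_b,\ell_b$ are not both the zero form, $|A_b|\ge h_j$. For $c\in A_b$, put $e_{bc}=-1$ if $\ell_b(\mb x_{J,c})<0$, and $e_{bc}=1$ otherwise. If $\Sg_{bc}\neq e_{bc}$, then \eqref{eq:split} is negative at column $c$. Therefore
\begin{equation}\label{eq:biased}
|\{c\in A_b:\Sg_{bc}\ne e_{bc}\}|<(1-1/L)|A_b|/2\qquad\text{for all }b\notin J.
\end{equation}

For fixed sets $A_b$ of size at least $L^6$ and fixed signs $e_{bc}$, Hoeffding's inequality bounds the probability of \eqref{eq:biased} by
$$\prod_{b\notin J}\exp\big(-|A_b|/(2L^2)\big)\le\exp\big(-(n-j)L^4/2\big).$$
The data $(A_b,e_{bc})$ are determined by the signs of the $2n(n-j)$ numbers $g_b(\mb x_{J,c})$ and $\ell_b(\mb x_{J,c})$. Regard these as polynomials of degree at most $3$ in the entries of the rows in $J$ and the coefficients of the forms. There are at most $2nL^2$ variables. By (F2), the data belong to a list of length $\exp(O(nL^3))$ that does not depend on $\Sg$. A union bound over this list and the at most $Ln^L$ sets $J$ completes the proof.
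\end{proof}

\subsection{The Upper Bound}

Let $\tau(\Sg)$ be the largest $t$ for which there are distinct rows $i_1,\dots,i_t$ and distinct columns $j_1,\dots,j_t$ with
$$\Sg_{i_\alpha j_\alpha}=1\ \text{ for all }\alpha,\qquad \Sg_{i_\alpha j_\beta}=-1\ \text{ for all }\alpha<\beta.$$
Let $\X_\epsilon$ be obtained from $\Sg$ by replacing each $-1$ with $-\epsilon$.

\begin{proposition}\label{prop:upper}
For every sign pattern $\Sg$ and all sufficiently small $\epsilon>0$, we have $s(\X_\epsilon)\le\tau(\Sg)+1$.
\end{proposition}
\begin{proof}
Suppose that $s(\X_\epsilon)\ge k$ along a sequence $\epsilon\to0$. We show that $\tau(\Sg)\ge k-1$. Choose scalings $\Y_\epsilon=\diag(\boldsymbol\lambda)\X_\epsilon\diag(\boldsymbol\mu)$ whose largest singular value is $1$, with multiplicity at least $k$. Here $\boldsymbol\lambda,\boldsymbol\mu$ depend on $\epsilon$, and we normalize $\max_i\lambda_i=1$. All entries of $\Y_\epsilon$ have magnitude at most $1$, so $\epsilon\mu_j\le1$ for all $j$.

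Pass to a subsequence along which $\Y_\epsilon\to\Y$, the ordering of the $\lambda_i$ is constant, and all $\lambda_i,\mu_j$ converge in $[0,\infty]$. The largest singular value of $\Y$ is $1$, with multiplicity at least $k$. Put
$$R=\{i:\lim\lambda_i>0\},\qquad C=\{j:\lim\mu_j=\infty\}.$$
If $\Y_{ij}<0$, then $\epsilon\lambda_i\mu_j$ has a positive limit, so $(i,j)\in R\times C$. If $\Y_{ij}>0$, then $\lambda_i\mu_j$ has a finite positive limit, so $(i,j)$ lies in $R\times C^c$ or $R^c\times C$. Negating the rows in $R$ and the columns in $C^c$ therefore makes $\Y$ nonnegative. By the Perron--Frobenius theorem, the bipartite graph of nonzero entries of $\Y$ has at least $k$ components that contain an edge.

The negative entries lie in a single component. Indeed, if $\Y_{ij},\Y_{i'j'}<0$, then $\lambda_i$ and $\epsilon\mu_{j'}$ are bounded away from zero, so $\Y_{ij'}\ne0$. We can thus choose positive entries $(i_\alpha,j_\alpha)$ in $k-1$ different components, numbered so that $\lambda_{i_1}\ge\lambda_{i_2}\ge\cdots$. For $\alpha<\beta$, the product $\lambda_{i_\alpha}\mu_{j_\beta}\ge\lambda_{i_\beta}\mu_{j_\beta}$ is bounded away from zero, while $\Y_{i_\alpha j_\beta}=0$. This forces $\Sg_{i_\alpha j_\beta}=-1$.
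\end{proof}

We can now solve Problem~\ref{prob:random}. A first-moment bound on $\tau$ is enough; triangular submatrices of random matrices are studied more closely in \cite{IJR}.

\begin{theorem}\label{thm:random}
For a uniformly random $\Sg\in\{\pm1\}^{n\times n}$, with probability tending to $1$,
$$\log_2n-6\log_2\log_2n-2\;\le\;f(\Sg)\;\le\;4\log_2n+1.$$
Thus the largest hidden dimension of a matrix with sign pattern $\Sg$ is $2n-\Theta(\log n)$.
\end{theorem}
\begin{proof}
The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:flex}(c). For $t=\lceil4L\rceil$,
$$\Pr(\tau(\Sg)\ge t)\le n^{2t}2^{-t(t+1)/2}\le2^{-t/2}.$$
So $\tau(\Sg)<4L$ with high probability, and Proposition~\ref{prop:upper} gives the upper bound.
\end{proof}

\begin{example}
Let $n=2^L$ with $L$ an integer, and let $\Sg_{xy}=(-1)^{\langle x,y\rangle}$ for $x,y\in\mathbb F_2^L$. This is a Hadamard matrix, so $d(\Sg)=n$. The indicator matrix of its positive entries is $(1+\langle x,y\rangle)$, which has rank at most $L+1$ over $\mathbb F_2$. Hence $\tau(\Sg)\le L+1$. Shrinking the negative entries therefore raises the hidden dimension from $n$ to at least $2n-\log_2n-2$.
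\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have studied what the signs of a matrix imply about the contracted edge of the corresponding orthogonal tensor train. They force an unbounded saving exactly when their VC dimension is unbounded (Section~\ref{sec:vc}). The forced saving is always $O(\log^2n)$ (Section~\ref{sec:all}), and it is typically $\Theta(\log n)$ (Section~\ref{sec:random}). Three quantitative questions remain open.

The cube in the proof of Theorem~\ref{thm:vc} is the product of $k^2$ columns from Steinitz's theorem and $k$ variables in Warren's theorem. We know of no example that requires either loss.

\begin{problem}
Is $f(\Sg)$ bounded below by a constant multiple of the VC dimension of $\Sg$?
\end{problem}

By Theorems~\ref{thm:all} and \ref{thm:random}, the maximum of $f$ over $n\times n$ patterns has order between $\log n$ and $\log^2n$.

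\begin{problem}
Do some sign patterns force a saving of larger order than a random pattern does?
\end{problem}

Finally, Theorem~\ref{thm:random} determines the typical value only up to a factor of $4$.

\begin{problem}
Does $f(\Sg)/\log_2n$ converge in probability for a random pattern, and if so, to what limit?
\end{problem}

\end{document}
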